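# Pressure-Dependent Sources Realize a Dense Set of Finite-Dimensional Flows in the Space-Fractional Gas Pressure Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the equation $P_t=\kappa\,\partial_x{}^CD_x^\alpha P+Q(x,P)$, which models gas pressure in a fractured channel when production depends on the local pressure. For $\alpha=1$ it has a Lyapunov functional for every source $Q$. We show that this fails for every $0<\alpha<1$. First, a potential is designed so that the linearized operator has an eigenvalue of any prescribed algebraic multiplicity. Then, for any scalar autonomous ODE and all large $\kappa$, we construct a smooth source and an invariant manifold on which the upstream pressure obeys that ODE, up to an arbitrarily small $C^r$ error on a prescribed ball. As a consequence, a $C^1$-dense set of vector fields on every closed manifold is realized, and periodic and chaotic solutions occur for suitable sources. Finally, a boundary feedback that vanishes on the invariant manifold is shown to make it globally exponentially attracting.

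**Keywords.** Space-fractional diffusion, Lyapunov functionals, realization of vector fields, eigenvalue assignment, boundary feedback.

## 1. INTRODUCTION

Lyapunov functionals are a basic tool in the analysis and control of diffusion processes. The equation $P_t=\kappa P_{xx}+Q(x,P)$ on an interval always has one, and its bounded solutions converge to equilibria [21], [14]. An energy functional also exists when $\partial_x^2$ is replaced by a self-adjoint nonlocal operator such as the fractional Laplacian.

Flow in fractured rock leads to a space-fractional partial differential equation (FPDE) that is not self-adjoint. Amir and Sun [1] replace the gradient in Darcy's law by a fractional derivative. Ghaffour and Laleg-Kirati [9] study tracking and observation for the resulting operator $\partial_x{}^CD_x^\alpha$, with a downstream actuator and an upstream gauge. They name the lack of an applicable Lyapunov theory as their main difficulty. For the source-free equation, energy estimates are in fact available, and Ryszewska [18] used them to obtain an analytic semigroup on $L^2$. We ask a question that appears to be new: *if production depends on the local pressure, does this model still have a Lyapunov functional, and if not, which signals can the upstream gauge record?*

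Complicated dynamics is known in other scalar parabolic equations. The closest work is that of Fiedler and Poláčik [8], who realize finite jets of vector fields by adding a designed term $c(x)\int\nu(y)P(y)\,dy$ to a one-dimensional reaction–diffusion equation. Poláčik [16] and Prizzi and Rybakowski [17] obtain chaotic dynamics in dimension at least two, with nonlinearities that depend on $\nabla P$. Here the dimension is one, the nonlocal operator is fixed, its order may be arbitrarily close to two, and only the pointwise function $Q(x,P)$ is free. On the spectral side, complex eigenvalues of Caputo operators with a potential, and their collisions, were studied numerically in [12].

The main result, Theorem 6.1, holds for every $0<\alpha<1$. Any equation $y^{(N)}=F(y,\dots,y^{(N-1)})$ on a ball, after an arbitrarily small change of $F$, governs the upstream pressure on an invariant manifold, provided $\kappa$ is large and $Q$ is suitably chosen. Thus the obstruction to Lyapunov theory is real once the source depends on the pressure.

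The overall scheme, an inverse eigenvalue problem followed by an invariant manifold reduction, comes from [8], [16]. Ridge functions were used for realization problems by Vakulenko [20]. The new part is the solution of the inverse eigenvalue problem, Theorem 5.4. A large positive potential suppresses everything in the fundamental solution except its algebraic tail, and point masses then combine these tails in a triangular way. The independence of such tails is related to the density theorems of [5], [2].

Sections 2 and 3 give the preliminaries and the model. Section 4 constructs the fundamental solution, and Section 5 designs the potential. Section 6 proves the main theorem. Section 7 treats flows on manifolds, and Section 8 gives the stabilizing feedback. Two lemmas are proved in the appendices.

## 2. Fractional Calculus Preliminaries

Throughout, $0<\alpha<1$ and $\beta=1+\alpha$. Powers are principal unless stated otherwise.

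**Definition 2.1.** The fractional integral and the Caputo derivative are
$$\mathcal J^\gamma f(x)=\frac1{\Gamma(\gamma)}\int_0^x(x-y)^{\gamma-1}f(y)\,dy,\qquad {}^CD_x^\alpha f=\mathcal J^{1-\alpha}f'.$$

**Definition 2.2.** With $E_{\beta,\mu}(w)=\sum_{n\ge0}w^n/\Gamma(n\beta+\mu)$, set
$$Z_s(x)=E_{\beta,1}(sx^\beta),\qquad W_s(x)=x^\alpha E_{\beta,\beta}(sx^\beta),\qquad \omega(x)=\frac{x^{-1-\beta}}{\Gamma(-\beta)}\qquad(x>0).$$
The functions $W_s$ and $\omega$ are extended by zero to $x\le0$.

Termwise integration shows that $Z_s=(I-s\mathcal J^\beta)^{-1}1$, and that $(I-s\mathcal J^\beta)^{-1}\mathcal J^\beta$ is convolution with $W_s$.

**Lemma 2.3** ([15, Theorems 1.3 and 1.4]). *Let $\beta\pi/2<\theta_0<\pi$ and $p\geq 1$. As $w\to\infty$ with $|\arg w|\le\theta_0$,*
$$E_{\beta,\mu}(w)=\frac1\beta w^{(1-\mu)/\beta}e^{w^{1/\beta}}-\sum_{k=1}^p\frac{w^{-k}}{\Gamma(\mu-k\beta)}+O(|w|^{-p-1}).$$
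*For $\theta_0\le|\arg w|\le\pi$ the same holds without the exponential term.*

In particular, as $M\to+\infty$, locally uniformly in $x>0$ and $s\in\mathbb C$,
$$-MZ_{s-M}(x)\to x\,\omega(x)/\beta,\qquad -M^2W_{s-M}(x)\to\omega(x).\tag{2.1}$$
For $\beta=2$ there is no such algebraic tail.

## 3. Problem Statement

We take the model of [9] with constant permeability and a source that depends on the pressure:
$$\begin{cases}P_t=\kappa\,\partial_x{}^CD_x^\alpha P+Q(x,P),&0<x<1,\\ P_x(0,t)=0,\qquad P(1,t)=u(t).\end{cases}\tag{3.1}$$

| Symbol | Description |
|---|---|
| $P(x,t)$ | Pressure, relative to a constant reference level |
| $\kappa>0$ | Permeability divided by viscosity and compressibility |
| $Q(x,P)$ | Net source |
| $u(t)$ | Control, equal to zero except in Section 8 |
| $P(0,t)$ | Upstream measurement |

A source is *admissible* if $Q(x,P)=q(x)P+f(x,P)$ with real $q\in C_c^\infty(0,1)$ and $f\in C_c^\infty((0,1)\times\mathbb R)$. A solution is *classical* if $t\mapsto P(\cdot,t)$ is $C^1$ into $C[0,1]$, both $P$ and ${}^CD_x^\alpha P$ are $C^1$ in $x\in[0,1]$, and (3.1) holds pointwise.

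A *Lyapunov functional* is a function of the state that decreases strictly along every nonstationary classical solution. For $\alpha=1$ and $u=0$, one is given by $\int_0^1\big(\frac\kappa2P_x^2-\int_0^PQ(x,p)\,dp\big)dx$, whose derivative is $-\int_0^1P_t^2\,dx$.

The constructions are carried out with $\kappa=1$ on an interval $[0,\ell]$, and are rescaled afterwards.

## 4. Fundamental Solution of the Linearized Space FPDE

### 4.1. Solution from the upstream end

For a finite real measure $q$ on $[0,\ell]$ and $s\in\mathbb C$, define on $C[0,\ell]$
$$Kf(x)=\int\frac{(x-y)_+^\alpha}{\Gamma(\beta)}f(y)\,\big(s\,dy-dq(y)\big).$$
A product of $n$ nonnegative numbers with sum at most $\ell$ is at most $(\ell/n)^n$. Hence
$$\|K^n\|\le\Big(\frac{|s|\ell+\|q\|}{\Gamma(\beta)}\Big)^n\Big(\frac\ell n\Big)^{n\alpha},\tag{4.1}$$
where $\|q\|$ is the total variation. We may therefore define
$$\varphi(\cdot,s)=(I-K)^{-1}1=\sum_{k\ge0}\varphi_k\,s^k,\qquad W(\cdot,y,s)=(I-K)^{-1}\frac{(\cdot-y)_+^\alpha}{\Gamma(\beta)},$$
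$$\Delta(s)=\varphi(\ell,s),\qquad \psi(y,s)=W(\ell,y,s).$$
These functions are continuous, entire in $s$, and real for real $s$. Moreover $\varphi(0,s)=1$, and $W(x,y,s)=0$ for $x\le y$.

**Lemma 4.1.** *(a) Suppose $q_n^j\to q^j$ weakly as measures, for $0\le j\le J$. For fixed $x,y$, the values $\varphi(x,s)$ and $W(x,y,s)$ for the potential $q_n^0+\sum_{j\ge1}\gamma_jq_n^j$ converge to those for the limit potential, locally uniformly in $(s,\gamma)$ and with all derivatives in $(s,\gamma)$.*

*(b) The functions $\varphi$ and $W$ depend smoothly on $q\in C[0,\ell]$. The derivative of $\varphi$ in the direction $\dot q$ is*
$$\dot\varphi(x,s)=-\int_0^\ell W(x,y,s)\varphi(y,s)\dot q(y)\,dy.\tag{4.2}$$
*In addition,*
$$\Delta(s)=1+\int_0^\ell\psi(y,s)(s-q(y))\,dy.\tag{4.3}$$

*Proof.* Each term of the Neumann series is a polynomial in $(s,\gamma)$. Its coefficients are integrals of continuous functions against products of the measures, so they converge. The bound (4.1) also holds for complex $\gamma$, and (a) follows from Cauchy's estimates. Formula (4.2) is obtained by differentiating $(I-K)\varphi=1$. Formula (4.3) is the identity $\varphi=1+(I-K)^{-1}K1$ at $x=\ell$. ∎

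### 4.2. Green function

On $L^1(0,\ell)$ define
$$D(A)=\{P=c+\mathcal J^\beta g:\ c\in\mathbb C,\ g\in L^1,\ P(\ell)=0\},\qquad AP=g.$$
This domain contains $C_c^\infty(0,\ell)$. For $P\in D(A)$ we have $P_x=\mathcal J^\alpha g$ and ${}^CD_x^\alpha P=\mathcal J^1g$, so $A=\partial_x{}^CD_x^\alpha$. If $AP$ is continuous, then $P$ and ${}^CD_x^\alpha P$ are $C^1$, and $P_x(0)=0$.

Let $L=A+q$ with $q\in C[0,\ell]$. The equation $(s-L)P=f$ is equivalent to
$$P(x)=P(0)\varphi(x,s)-\int_0^\ell W(x,y,s)f(y)\,dy,\qquad P(\ell)=0.\tag{4.4}$$
So the spectrum of $L$ consists of the zeros of $\Delta$, each eigenspace is one-dimensional, and the resolvent has the kernel
$$G_s(x,y)=\frac{\varphi(x,s)\psi(y,s)}{\Delta(s)}-W(x,y,s).\tag{4.5}$$

**Lemma 4.2.** *Fix $\pi/2<\theta<\beta\pi/2$. There are $C$ and $R$, depending on $q$ only through a bound on $\|q\|_\infty$, such that for $|\arg s|\le\theta$ and $|s|\ge R$ the resolvent exists and*
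$$\|(s-L)^{-1}f\|_1\le C|s|^{-1}\|f\|_1,\qquad \|(s-L)^{-1}f\|_\infty\le C|s|^{1/\beta-1}\|f\|_1.$$
*In particular, $L$ generates an analytic semigroup on $L^1$.*

*Proof.* Take first $q=0$. Put $\rho=s^{1/\beta}$ and $d(x)=(1+|\rho x|)^{-\beta}$, and note that $\operatorname{Re}\rho\ge|\rho|\cos(\theta/\beta)$. By Lemma 2.3, for $x\ge0$,
$$\beta Z_s(x)=e^{\rho x}+O(d(x)),\qquad \beta\rho^\alpha W_s(x)=e^{\rho x}+O(d(x)).$$
For large $|s|$ this gives
$$\beta\rho^\alpha\frac{Z_s(x)W_s(\ell-y)}{Z_s(\ell)}=e^{\rho(x-y)}+O\big(d(x)+d(\ell-x)\big).$$
For $x>y$ the exponential cancels in (4.5), and for $x\le y$ it is $O(d(x-y))$. Thus
$$|G_s(x,y)|\le C|\rho|^{-\alpha}\big(d(x-y)+d(x)+d(\ell-x)\big).$$
Both bounds follow, since $d\le1$ and $\int_{\mathbb R}d=C/|\rho|$. For general $q$, use $(s-L)^{-1}=(s-A)^{-1}\big(I-q(s-A)^{-1}\big)^{-1}$. ∎

## 5. Eigenvalue Assignment

### 5.1. A triangular limit system

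For $x>1$ let
$$T(x,s)=\frac{x\,\omega(x)}\beta+\int_0^1\omega(x-y)Z_s(y)\,dy=\sum_{k\ge0}T_k(x)s^k.$$

**Lemma 5.1.** *Let $a\ge1$. The functions $T_k$, $k\ge0$, and $\omega(\cdot-z)$, $1<z\le a$, are linearly independent on $(a,\infty)$.*

*Proof.* Consider a finite combination that vanishes. If some $\omega(\cdot-z)$ occurs, take the largest such $z$. By analyticity the combination vanishes on $(z,\infty)$, but it is unbounded as $x\downarrow z$. So only the $T_k$ occur, say with coefficients $c_k$.

At infinity $T_0$ has exact order $x^{-\beta}$, while $T_k=O(x^{-1-\beta})$ for $k\ge1$. Hence $c_0=0$. The expansion $\omega(x-y)=\omega(x)\sum_n\binom{n+\beta}{n}(y/x)^n$ now shows that all moments of $\sum_kc_ky^{k\beta}/\Gamma(1+k\beta)$ on $(0,1)$ vanish. So every $c_k$ is zero. ∎

Given finitely many nodes $z_j>1$ and real weights $\gamma_j$, write $V=\mathcal RU$ for the solution of
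$$V(x)=U(x)+\sum_j\gamma_j\,\omega(x-z_j)V(z_j).\tag{5.1}$$
Since $\omega$ vanishes on $(-\infty,0]$, this is solved from left to right, and $V(x)$ is a polynomial in $\gamma$.

**Lemma 5.2.** *Let $U:(a,\infty)\to\mathbb R^d$ be real analytic with linearly independent components, and let $V_*\in\mathbb R^d$. There are $a<z_1<\dots<z_d<x_*$ and $\gamma\in\mathbb R^d$ such that $V(x_*)=V_*$ and $\partial V(x_*)/\partial\gamma$ is invertible.*

*Proof.* Choose the nodes so that the vectors $U(z_j)$ form a basis. Write $V_*-U(x)=\sum_j\theta_j(x)U(z_j)$, with $\theta_j$ analytic on $(a,\infty)$. The function
$$p_j(x)=\omega(x-z_j)+\sum_{l>j}\theta_l(x)\,\omega(z_l-z_j)$$
is analytic on $(z_j,\infty)$ and unbounded as $x\downarrow z_j$. So there is $x_*>z_d$ at which no $p_j$ vanishes.

Eliminating $V(z_d),\dots,V(z_1)$ from (5.1) gives
$$V(x_*)=U(x_*)+\sum_jt_jU(z_j),\qquad t_j=\gamma_j\Big(\omega(x_*-z_j)+\sum_{l>j}t_l\,\omega(z_l-z_j)\Big).$$
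Take $\gamma_j=\theta_j(x_*)/p_j(x_*)$. Downward induction gives $t_j=\theta_j(x_*)$. The matrix $\partial t/\partial\gamma$ is triangular with diagonal entries $p_j(x_*)$. ∎

### 5.2. Design of the potential

The next lemma will remove unwanted eigenvalues from the imaginary axis.

**Lemma 5.3.** *Let $q\in C_c^\infty(0,\ell)$, and let $\Lambda[f]=\sum c_{\lambda,n}f^{(n)}(\lambda)$ be a finite sum with all $\lambda\in\mathrm i\mathbb R$. If $\Lambda[\varphi(x,\cdot)\psi(x,\cdot)]=0$ for all $x<\ell$ near $\ell$, then $c_{\lambda,n}=0$ whenever $\lambda\ne0$.*

*Proof.* See Appendix A. ∎

**Theorem 5.4.** *Let $N,m\ge1$. There are points $0<x_1<\dots<x_m<x_{m+1}=\ell$, a real $q\in C_c^\infty(0,\ell)$ and a real $c\ne0$ such that:*

*(i) $\varphi(x_i,s)=cs^{N-1}+O(s^{N+1})$ for $i\le m$, and $\Delta(s)=cs^N+O(s^{N+1})$;*

*(ii) $\psi(x_i,0)\ne0$ for $i\le m$;*

*(iii) the derivative at $q$ of $\Theta(q)=(\varphi_k(x_i))_{0\le k\le N,\,1\le i\le m+1}$ maps the real functions in $C_c^\infty(0,\ell)$ onto $\mathbb R^{(N+1)(m+1)}$;*

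*(iv) $\Delta$ has no zero on $\mathrm i\mathbb R\setminus\{0\}$.*

*Proof.* **Step 1: the limit system.** Put $x_0=1$. For $i=1,\dots,m+1$ in turn, we choose $x_i$ and a group of nodes in $(x_{i-1},x_i)$. Let $\mathcal R'$ be the operator defined by the earlier groups.

For $i\le m$, apply Lemma 5.2 on $(x_{i-1},\infty)$ to $U=(\mathcal R'T_k)_{k\le N}$, with target $(\delta_{k,N-1})_{k\le N}$. For $i=m+1$, use the target $(\delta_{k,N})_{k\le N}$, and append the components $\mathcal R'[\omega(\cdot-x_j)]$, $j\le m$, each with target $1$. The operator $\mathcal R'$ only adds combinations of the functions $\omega(\cdot-z)$ at earlier nodes $z$, and no node equals an $x_j$. So Lemma 5.1 gives the required independence.

Later groups do not change earlier values. Hence the polynomial map
$$\Xi_\infty(\gamma)=\Big(\big(\mathcal RT_k(x_i)\big)_{k\le N,\,i\le m+1},\ \big(\mathcal R[\omega(\cdot-x_i)](\ell)\big)_{i\le m}\Big)$$
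attains the prescribed target at some $\gamma_*$. Its Jacobian there is block triangular and invertible.

**Step 2: measures.** Let
$$q=M\,1_{(1,\ell]}\,dx+M^2\sum_j\gamma_j\delta_{z_j}.$$
Then $\varphi=Z_s$ on $[0,1]$. Inverting $I-(s-M)\mathcal J^\beta$ in the equations for $\varphi$ and $W$ gives, for $x,y>1$,
$$\varphi(x,s)=Z_{s-M}(x)+M\int_0^1W_{s-M}(x-y')Z_s(y')\,dy'-M^2\sum_j\gamma_jW_{s-M}(x-z_j)\varphi(z_j,s),$$
$$W(x,y,s)=W_{s-M}(x-y)-M^2\sum_j\gamma_jW_{s-M}(x-z_j)W(z_j,y,s).$$
By (2.1) and induction over the nodes, as $M\to\infty$,
$$-M\varphi(x,s)\to\mathcal R[T(\cdot,s)](x),\qquad -M^2W(x,y,s)\to\mathcal R[\omega(\cdot-y)](x).$$
These are polynomials in $\gamma$ of bounded degree, and their coefficients converge locally uniformly in $s$. Therefore the map $\Xi_M(\gamma)=(-M\varphi_k(x_i),-M^2\psi(x_i,0))$ tends to $\Xi_\infty$ in $C^1_{\rm loc}$.

A solution with invertible Jacobian persists under $C^1$-small perturbations. So for some large $M$, now fixed, $\Xi_M$ attains the same target with invertible Jacobian.

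**Step 3: smooth potentials.** Approximate $1_{(1,\ell]}\,dx$ and each $\delta_{z_j}$ weakly by functions in $C_c^\infty(0,\ell)$. By Lemma 4.1(a), the same persistence argument applies. We obtain $q\in C_c^\infty(0,\ell)$ satisfying (i)–(iii), with $c=-1/M$.

**Step 4: the imaginary axis.** By Lemma 4.2, $\Delta$ has finitely many nonzero imaginary zeros. Call them $\pm\mathrm i\nu_j$, with $\nu_j>0$ and multiplicities $n_j$. For real $\tau$ set
$$\widehat\Theta(q,\tau)=\Big(\Theta(q),\ \big(\Delta^{(n)}(\mathrm i\nu_j-\tau)\big)_{j,\ n<n_j}\Big).$$
We claim that $D_q\widehat\Theta(q,0)$ is onto, as a real-linear map on $C_c^\infty(0,\ell)$.

Take a real-linear functional that annihilates its image. By (4.2) and conjugation symmetry, for all $x\in(0,\ell)$,
$$\sum_{i\le m}\Lambda_i[\varphi(x,\cdot)W(x_i,x,\cdot)]+\Lambda[\varphi(x,\cdot)\psi(x,\cdot)]=0.$$
Here $\Lambda_i$ combines derivatives at $0$, and $\Lambda$ combines derivatives at $0$ and $\pm\mathrm i\nu_j$. For $x>x_m$ only the last term remains. By Lemma 5.3 the coefficients at $\pm\mathrm i\nu_j$ vanish, and then the others vanish by (iii). This proves the claim.

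Restrict to a finite-dimensional space of perturbations on which the derivative is bijective. The implicit function theorem gives $q_\tau\to q$ with $\widehat\Theta(q_\tau,\tau)=\widehat\Theta(q,0)$. Property (i) is preserved, and (ii) and (iii) are open conditions. The zeros $\pm\mathrm i\nu_j$ move to $\pm\mathrm i\nu_j-\tau$ with their full multiplicity. By Hurwitz's theorem and Lemma 4.2, $q_\tau$ satisfies (iv) for small $\tau>0$. ∎

**Remark 5.5.** For $\alpha=1$ all zeros of $\Delta$ are simple, so (i) is impossible when $N\ge2$.

## 6. Generation of Upstream Pressure Signals

**Theorem 6.1.** *Let $0<\alpha<1$ and $N,r\ge1$. Let $B\subset\mathbb R^N$ be a closed ball, $F\in C^r(B)$ and $\eta>0$. For every sufficiently large $\kappa$ there are an admissible source $Q$, a function $\widetilde F$ with $\|\widetilde F-F\|_{C^r(B)}<\eta$, and a $C^r$ embedding $\Psi:B\to C[0,1]$ with the following property. Whenever*
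$$y^{(N)}=\widetilde F(y,y',\dots,y^{(N-1)})\tag{6.1}$$
*and $(y,\dots,y^{(N-1)})\in B$ on a time interval, the function $P(\cdot,t)=\Psi(y(t),\dots,y^{(N-1)}(t))$ is a classical solution of (3.1) with $u=0$, and $P(0,t)=y(t)$.*

*Proof.* Coordinates in $\mathbb R^N$ are numbered from $0$ to $N-1$. Constants $C$ do not depend on the small parameter $\varepsilon$.

**Step 1: ridge functions.** The powers $(w\cdot\zeta)^d$ with $w_{N-1}=1$ span the homogeneous polynomials of degree $d$, as one sees by differentiating in the other entries of $w$. Approximate $F$ by a polynomial, write it in this form, and cut off the one-variable polynomials outside a large interval. This gives
$$F_0(\zeta)=\sum_{i=1}^m\sigma_i(w_i\cdot\zeta),\qquad\sigma_i\in C_c^\infty(\mathbb R),\quad w_{i,N-1}=1,\quad\|F_0-F\|_{C^r(B)}<\eta/2.$$

**Step 2: the linear part.** Apply Theorem 5.4. By (iii), there is a continuous family $q_\varepsilon\in C_c^\infty(0,\ell)$, for small $\varepsilon\ge0$, with $q_0=q$ and
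$$\varphi_k(x_i)=c\,w_{ik}\,\varepsilon^{N-1-k}\quad(k<N,\ i\le m),\qquad\Delta(s)=cs^N+O(s^{N+1}).\tag{6.2}$$
From now on $L$, $\varphi$, $\psi$ and $\Delta$ refer to $q_\varepsilon$. By (iv), Hurwitz's theorem and Lemma 4.2, $0$ is the only eigenvalue of $L$ in a fixed strip $|\operatorname{Re}s|\le4\delta$.

The functions $\varphi_0,\dots,\varphi_{N-1}$ lie in $D(A)$ and form a Jordan chain: $L\varphi_0=0$ and $L\varphi_k=\varphi_{k-1}$. By (4.5), the spectral projection at $0$ is
$$\Pi f=\sum_{k<N}\varphi_k\int_0^\ell e_kf,\qquad e_k(y)=\operatorname*{Res}_{s=0}\frac{s^k\psi(y,s)}{\Delta(s)}.$$
In particular $e_{N-1}(x_i)=\psi(x_i,0)/c$, which is bounded away from zero by (ii).

Let $\Pi_+$ be the finite-rank spectral projection for $\operatorname{Re}s>0$. Put $\mathcal G(t)=e^{tL}(I-\Pi-\Pi_+)$ for $t>0$, and $\mathcal G(t)=-e^{tL}\Pi_+$ for $t<0$. Integrating the second bound of Lemma 4.2 over contours independent of $\varepsilon$ gives
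$$\|\mathcal G(t)\|_{L^1\to C[0,\ell]}\le C|t|^{-1/\beta}e^{-2\delta|t|}.\tag{6.3}$$
The singularity is integrable because $\beta>1$.

**Step 3: the source.** By (6.2), the continuous vector function $w(x)=\big(c^{-1}\varepsilon^{k+1-N}\varphi_k(x)\big)_{k<N}$ equals $w_i$ at $x_i$. Choose $b_i\in C_c^\infty(0,\ell)$, supported so near $x_i$ that
$$|w(x)-w_i|\le\varepsilon\ \text{ on }\operatorname{supp}b_i,\qquad\int e_{N-1}b_i=1,\qquad\|b_i\|_1\le C.$$
Consider $P_t=LP+f(x,P)$ with
$$f(x,P)=\varepsilon^N\sum_ib_i(x)\,\sigma_i\Big(\frac P{c\,\varepsilon^{N-1}}\Big).$$
Write
$$P=\sum_{k<N}\varepsilon^k\zeta_k\varphi_k+\varepsilon^{N-1}v,\qquad\Pi v=0.\tag{6.4}$$
The equation becomes
$$\dot\zeta=\varepsilon Y(\zeta,v),\qquad\dot v=Lv+\varepsilon(I-\Pi)g(\zeta,v),\tag{6.5}$$
where, with $\zeta_N=0$,
$$g(\zeta,v)(x)=\sum_ib_i(x)\,\sigma_i\big(w(x)\cdot\zeta+v(x)/c\big),\qquad Y_k=\zeta_{k+1}+\varepsilon^{N-1-k}\int e_kg.$$
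As a map from $\mathbb R^N\times C[0,\ell]$ to $L^1$, $g$ and each of its derivatives are bounded uniformly in $\varepsilon$. This is why we work in $L^1$: the functions $b_i$ concentrate as $\varepsilon\to0$.

**Step 4: the invariant manifold.** We use the Lyapunov–Perron method [10]. Put $n=r+N$. Let $\mathcal B$ be the set of $C^{n+1}$ maps $h:\mathbb R^N\to C[0,\ell]$ whose derivatives of orders $0,\dots,n+1$ are bounded by $1$. Let $\Phi_h^t$ be the flow of $\varepsilon Y(\zeta,h(\zeta))$. Gronwall's inequality gives
$$\|D^j\Phi_h^t\|\le Ce^{C\varepsilon|t|}\quad(1\le j\le n+1),\qquad|\Phi_h^t-\Phi_{\tilde h}^t|\le Ce^{C\varepsilon|t|}\|h-\tilde h\|_{C^0}.$$
Define
$$\mathcal Th(\zeta)=\varepsilon\int_{\mathbb R}\mathcal G(-t)\,g\big(\Phi_h^t\zeta,h(\Phi_h^t\zeta)\big)\,dt.$$
For small $\varepsilon$, (6.3) and the chain rule give
$$\|\mathcal Th\|_{C^{n+1}}\le C\varepsilon,\qquad\|\mathcal Th-\mathcal T\tilde h\|_{C^0}\le C\varepsilon\|h-\tilde h\|_{C^0}.$$
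So the iterates of $\mathcal T$ stay in $\mathcal B$ and converge uniformly. By interpolation they converge in $C^n$. The limit satisfies $h=\mathcal Th$, $\Pi h=0$ and $\|h\|_{C^n}\le C\varepsilon$.

Let $\zeta(t)$ be a trajectory of $\Phi_h$ and put $v(t)=h(\zeta(t))$. The fixed point equation reads
$$v(t)=\varepsilon\int_{\mathbb R}\mathcal G(t-t')\,g(\zeta(t'),v(t'))\,dt',$$
so $v$ is a mild solution of the second equation in (6.5). Since $v$ is $C^1$ into $C[0,\ell]$ and the forcing is continuous, $v(t)\in D(A)$ and the equation holds strongly. For the corresponding $P$, the function $AP=P_t-q_\varepsilon P-f(\cdot,P)$ is continuous in $x$. By Section 4.2, $P$ is a classical solution. We write $\mathcal M$ for the invariant graph $v=h(\zeta)$.

**Step 5: the upstream pressure.** Let $Y_\varepsilon(\zeta)=Y(\zeta,h(\zeta))$. By the choice of the $b_i$ and the bound on $h$,
$$Y_\varepsilon\to(\zeta_1,\dots,\zeta_{N-1},F_0(\zeta))\quad\text{in }C^n_{\rm loc}.$$
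Since $\varphi(0,s)=1$, the upstream pressure on $\mathcal M$ is $H_\varepsilon(\zeta)=\zeta_0+\varepsilon^{N-1}h(\zeta)(0)$. It tends to $\zeta_0$ in $C^n_{\rm loc}$. Viewing $Y_\varepsilon$ as a derivation, we obtain in $C^r_{\rm loc}$
$$\chi_\varepsilon:=(H_\varepsilon,Y_\varepsilon H_\varepsilon,\dots,Y_\varepsilon^{N-1}H_\varepsilon)\to\mathrm{id},\qquad Y_\varepsilon^NH_\varepsilon\to F_0.$$
For small $\varepsilon$, $\chi_\varepsilon$ maps a fixed larger ball diffeomorphically onto a neighborhood of $B$. In these coordinates $Y_\varepsilon$ is exactly the system (6.1), with $\widetilde F=(Y_\varepsilon^NH_\varepsilon)\circ\chi_\varepsilon^{-1}$. Moreover $\|\widetilde F-F\|_{C^r(B)}<\eta$.

Finally, $P(\ell x,t/\varepsilon)$ solves (3.1) with
$$\kappa=\frac1{\varepsilon\ell^\beta},\qquad Q(x,P)=\frac{q_\varepsilon(\ell x)P+f(\ell x,P)}\varepsilon.$$
Every large $\kappa$ is obtained in this way. The embedding $\Psi$ is the rescaled parametrization (6.4) of $\mathcal M$, composed with $\chi_\varepsilon^{-1}$. ∎

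## 7. Realization of Flows and Failure of Lyapunov Theory

For a function $F$ on $\mathbb R^N$, write $Y_F=(\zeta_1,\dots,\zeta_{N-1},F(\zeta))$. Let $\Sigma$ be a smooth closed invariant manifold of a smooth vector field. Call $\Sigma$ *strongly attracting* if, for some $\lambda>3a\ge0$, the linearized flow is bounded by $Ce^{a|t|}$ on $T\Sigma$ for all $t$, and by $Ce^{-\lambda t}$ on $\mathbb R^N/T\Sigma$ for $t\ge0$.

We use the following case of the persistence theorem for normally hyperbolic manifolds [7], [11, Theorem 4.1]. If $\Sigma$ is strongly attracting, then every sufficiently $C^3$-close vector field has an invariant manifold that is the image of an embedding of $\Sigma$. This embedding tends to the inclusion in $C^2$ as the perturbation tends to zero.

**Lemma 7.1.** *Let $\mathcal N$ be a closed smooth manifold of dimension $d\ge1$. For a $C^1$-dense set of smooth vector fields $X$ on $\mathcal N$, there are a smooth $F$ on $\mathbb R^{2d+1}$ and a smooth embedding of $\mathcal N$ that carries $X$ to $Y_F$ and has strongly attracting image.*

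*Proof.* See Appendix B. ∎

**Theorem 7.2.** *Let $0<\alpha<1$, let $X$ be a $C^1$ vector field on a closed smooth manifold $\mathcal N$, and let $\eta>0$. For every sufficiently large $\kappa$ there are an admissible $Q$, a vector field $\widetilde X$ with $\|\widetilde X-X\|_{C^1}<\eta$, and a $C^2$ embedding $\mathcal N\to C[0,1]$ that maps the trajectories of $\widetilde X$ to classical solutions of (3.1) with $u=0$.*

*Proof.* After a small change of $X$, Lemma 7.1 provides $F$ and $\Sigma$. Apply Theorem 6.1 with $r=3$ on a ball whose interior contains $\Sigma$. If the tolerance is small, $Y_{\widetilde F}$ has an invariant manifold $C^2$-close to $\Sigma$. The pullback $\widetilde X$ of $Y_{\widetilde F}$ to $\mathcal N$ is then $C^1$-close to $X$. Compose the embedding with $\Psi$. ∎

**Corollary 7.3.** *Let $0<\alpha<1$, $\kappa>0$ and $u=0$.*

*(a) For some admissible $Q$, (3.1) has a nonstationary periodic classical solution, and hence no Lyapunov functional.*

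*(b) Every $C^1$ structurally stable flow on a closed manifold is orbit equivalent to the flow of (3.1) on an invariant manifold, for some admissible $Q$.*

*(c) For some admissible $Q$, (3.1) has a compact invariant set with positive topological entropy.*

*Proof.* Multiplying $\kappa$ and $Q$ by the same positive constant only rescales time, so we may take $\kappa$ large. Part (b) is then immediate from Theorem 7.2. For (a), take a nonvanishing vector field on the circle. For (c), take the geodesic flow of a closed hyperbolic surface. Its $C^1$-small perturbations are Anosov flows with positive entropy. ∎

## 8. Boundary Feedback Stabilization

The manifold $\mathcal M$ need not be stable. We now stabilize it from the downstream end without changing the flow on it. Adding an integrator and shifting finitely many poles is a standard device; see [4]. As in [9], the controlled equation is understood through the variable $\bar P=P-u$.

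**Theorem 8.1.** *In the construction of Theorem 6.1, for all sufficiently large $\kappa$, there is a globally Lipschitz feedback $\dot u=\mathcal K(P,u)$ on $L^1(0,1)\times\mathbb R$ with the following properties. It depends on $P$ through finitely many bounded linear functionals, and it vanishes on $\mathcal M\times\{0\}$. For every closed-loop solution there is an uncontrolled solution $P^*$ on $\mathcal M$ such that $\|P(\cdot,t)-P^*(\cdot,t)\|_\infty+|u(t)|\to0$ exponentially.*

*Proof.* We work on $[0,\ell]$, where
$$\bar P_t=L\bar P+q_\varepsilon u-\dot u+f(x,\bar P+u).$$
Decompose $\bar P$ as in (6.4), and put $u=\varepsilon^{N-1}\mu$ and $\tilde v=v-h(\zeta)$. Then
$$\dot\zeta_k=\varepsilon Y_k(\zeta,v+\mu)+\varepsilon^{N-1-k}\int e_k(q_\varepsilon\mu-\dot\mu).\tag{8.1}$$
Invariance of $\mathcal M$ means that $\varepsilon Dh\,Y_\varepsilon=Lh+\varepsilon(I-\Pi)g(\zeta,h)$. Subtracting this from the equation for $v$, and using $\|Dh\|\le C\varepsilon$, gives
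$$\dot{\tilde v}=L\tilde v+(I-\Pi)(q_\varepsilon\mu-\dot\mu)+R,\qquad\|R\|_1\le C\varepsilon\big(\|\tilde v\|_\infty+|\mu|+|\dot\mu|\big).\tag{8.2}$$

For $R=0$, the pair $(\Pi_+\tilde v,\mu)$ obeys a finite-dimensional linear system with input $\dot\mu$. We check controllability by the Hautus test. A left eigenvector $(l,a)$ with eigenvalue $\lambda$ that annihilates the input direction satisfies
$$l=l\Pi_+,\qquad lL=\lambda l,\qquad l(q_\varepsilon)=\lambda a,\qquad a=l(1).$$
Hence $l(q_\varepsilon-\lambda)=0$. If $l\ne0$, then $\Delta(\lambda)=0$, and (4.4) shows that $l$ is a multiple of $f\mapsto\int\psi(\cdot,\lambda)f$. But $\int\psi(\cdot,\lambda)(q_\varepsilon-\lambda)=1$ by (4.3). Therefore $l=0$ and $a=0$.

Choose a real linear feedback $\dot\mu=K_0(\Pi_+\tilde v,\mu)$ that stabilizes this system at $\varepsilon=0$, and extend $K_0$ boundedly to $L^1\times\mathbb R$. By continuity it stabilizes uniformly for small $\varepsilon$. This defines $\mathcal K$, which has the stated form. The closed loop is a globally Lipschitz perturbation of an analytic semigroup, so its solutions are global, and strong for $t>0$ [10, Section 3.3].

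Shift time so that $\bar P(0)\in D(A)$, and put $E=\|\tilde v\|_\infty+|\mu|$. Apply variation of constants in (8.2), first to the finite-dimensional part and then, using (6.3), to the stable part. For some $\delta_1>0$ independent of $\varepsilon$,
$$E(t)\le C_0e^{-2\delta_1t}+C\varepsilon\int_0^t(t-t')^{-1/\beta}e^{-2\delta_1(t-t')}E(t')\,dt',$$
where $C_0$ depends on the initial state. For small $\varepsilon$ this gives $E(t)\le2C_0e^{-\delta_1t}$.

By (8.1), $\dot\zeta=\varepsilon Y_\varepsilon(\zeta)+O(e^{-\delta_1t})$. The Lipschitz constant of $\varepsilon Y_\varepsilon$ is at most $C\varepsilon<\delta_1$. So $\zeta^*=\lim_{t\to\infty}\Phi_h^{-t}\zeta(t)$ exists, and $\zeta(t)-\Phi_h^t\zeta^*=O(e^{-\delta_1t})$. Take for $P^*$ the solution on $\mathcal M$ that starts at $\zeta^*$. ∎

## Conclusion

For every order $0<\alpha<1$, suitable pointwise sources destroy the gradient structure that the gas pressure equation has under Darcy's law. They realize a dense set of scalar ODEs as laws for the upstream pressure, and a dense set of flows on every closed manifold. A downstream feedback whose input tends to zero makes the underlying invariant manifold attracting. The sources are designed for this purpose and may be large and sign-changing, so nothing is asserted about a particular physical production law. It remains to identify natural classes of sources for which a Lyapunov functional does exist.

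## Appendix A

*Proof of Lemma 5.3.* **Step 1: an identity that does not involve $q$.** Let $\operatorname{supp}q\subset[a,b]\subset(0,\ell)$. For $b<x<\ell$,
$$\psi(x,s)=W_s(\ell-x),\qquad\varphi(x,s)=Z_s(x)-R_s(x),\qquad R_s(x)=\int_a^bW_s(x-y)q(y)\varphi(y,s)\,dy.$$
The expression $Z_s-R_s$ is holomorphic in $x\in\mathbb C\setminus(-\infty,b]$. Divide the hypothesis by $(\ell-x)^\alpha$ and continue it around $\ell$ any number of times. For $\operatorname{Im}x>0$ we obtain
$$\Lambda\big[(Z_s(x)-R_s(x))\,E_{\beta,\beta}(e^{\mathrm i\vartheta}s(x-\ell)^\beta)\big]=0$$
for every $e^{\mathrm i\vartheta}$ in $\mathcal Z=\{e^{\mathrm i\pi\beta(2k+1)}:k\in\mathbb Z\}$.

Since $\beta\notin\mathbb Z$, the set $\mathcal Z$ is a coset of a nontrivial subgroup of the circle. It therefore contains distinct points $e^{\mathrm i\vartheta}$ and $e^{\mathrm i\vartheta'}$ with $|\vartheta|\le\pi/2\le|\vartheta'|\le\pi$. Their ratio $\tau=e^{\mathrm i(\vartheta-\vartheta')}$ is an integer power of $e^{2\pi\mathrm i\beta}$.

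Both $R_s(x)$ and $(x-\ell)^\beta$ extend holomorphically from the upper half-plane to the disc $|x|<a$. Continue the identity around $0$ until $x^\beta$ becomes $\tau x^\beta$, and subtract. The term $R_s$ cancels, leaving
$$\Lambda\Big[\big(E_{\beta,1}(sx^\beta)-E_{\beta,1}(\tau sx^\beta)\big)\,E_{\beta,\beta}\big(e^{\mathrm i\vartheta}sx^\beta(1-\ell/x)^\beta\big)\Big]=0.\tag{A.1}$$
By continuation, (A.1) holds on the whole Riemann surface of $\log x$ over $|x|>\ell$. Write the expression in brackets as $I_1-I_2$.

**Step 2: upper bounds.** The function $p(w)=\max\{0,\operatorname{Re}w^{1/\beta}\}$ is continuous on $\mathbb C$. Lemma 2.3 gives $|E_{\beta,\mu}(w)|\le Ce^{p(w)}$ for $\mu=1,\beta$. For $|w|=1$ and $|\theta|\le\pi$, the formula for a sum of two cosines gives
$$p(w)+p(e^{\mathrm i\theta}w)\le\max\{1,\,2\cos(\theta/2\beta)\}.\tag{A.2}$$
If $|\theta|\le\pi/2$, the right side exceeds $1$, and equality holds only at $w=e^{-\mathrm i\theta/2}$.

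Suppose the lemma is false. Let $\lambda\ne0$ be a point of largest modulus that occurs in $\Lambda$. Let $x\to\infty$ along a ray on which $\lambda x^\beta$ has direction $e^{-\mathrm i\vartheta/2}$, and put
$$\varrho=2|\lambda|^{1/\beta}\cos(\vartheta/2\beta).$$
We estimate $I_1$ by (A.2) with $\theta=\vartheta$, and $I_2$ by (A.2) with $\theta=\vartheta'$. The exponential growth rate in $|x|$ is strictly less than $\varrho$ in each of the following cases.

- For $I_1$ and $I_2$ at points with $|s|<|\lambda|$, by the homogeneity of $p$.
- For $I_1$ at $s=-\lambda$, because the direction $-e^{-\mathrm i\vartheta/2}$ is not the maximizer.
- For $I_2$ at $s=\pm\lambda$. Here $e^{\mathrm i\vartheta'}w=\pm e^{\mathrm i\vartheta/2}$. The rate $\varrho$ would require $\vartheta'=-\vartheta$, $|\vartheta|=\pi/2$ and $e^{\mathrm i\vartheta'}w=e^{-\mathrm i\vartheta/2}$. This would force $e^{\mathrm i\vartheta}=\pm1$, which contradicts $|\vartheta|=\pi/2$.

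These strict inequalities persist on small discs in $s$. By Cauchy's estimates they also hold for the derivatives in $s$.

**Step 3: the dominant term.** Put $\xi_1=|\lambda|^{1/\beta}|x|e^{-\mathrm i\vartheta/2\beta}$ and $\xi_2=\overline{\xi_1}\,(1-\ell/x)$, so that $\xi_1+\xi_2=\varrho|x|+O(1)$. For $s$ near $\lambda$, put $\varsigma=(s/\lambda)^{1/\beta}$. By Lemma 2.3, uniformly in such $s$,
$$I_1=\beta^{-2}(\varsigma\xi_2)^{1-\beta}e^{\varsigma(\xi_1+\xi_2)}\big(1+O(e^{-c_1|x|})\big),\qquad c_1>0.$$
Hence $|\partial_s^nI_1|$ at $s=\lambda$ is comparable to $|x|^{n+1-\beta}e^{\varrho|x|}$. The term with the largest $n$ such that $c_{\lambda,n}\ne0$ dominates all other terms in (A.1). This is a contradiction. ∎

## Appendix B

*Proof of Lemma 7.1.* Put $N=2d+1$. Takens [19, Theorem 3] proved that for a generic pair $(X,H)$ of a vector field and a function of class $C^{2d+1}$, the map $(H,XH,\dots,X^{2d}H)$ is an embedding. Being an embedding is an open condition, so we may take $X$ and $H$ smooth.

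Let $\Sigma$ be the image, and extend $X^NH$ from $\Sigma$ to a smooth function $F_1$ on $\mathbb R^N$. The embedding carries $X$ to $Y_{F_1}$. We correct $F_1$ off $\Sigma$ by the Gramian method of Kleinman [13] and Cheng [3].

Let $\mathbf b=(0,\dots,0,1)^T$ and $\mathbf A=DY_{F_1}$. Let $U_t(z)$ be the linearized flow along the trajectory through $z\in\Sigma$. For $\lambda>0$ set
$$\mathcal W(z)=\int_0^1e^{-2\lambda t}\,U_t(z)^{-1}\mathbf b\mathbf b^TU_t(z)^{-T}\,dt.$$
This matrix is positive definite. Indeed, suppose $\dot p=-\mathbf A^Tp$ and $p_{N-1}=\mathbf b\cdot p$ vanishes on $[0,1]$. Then $\dot p_k=-p_{k-1}$ for $k\ge1$, so $p=0$. Differentiation along the flow gives
$$\dot{\mathcal W}\ge\mathbf A\mathcal W+\mathcal W\mathbf A^T+2\lambda\mathcal W-\mathbf b\mathbf b^T.$$

Let $\mathbf k(z)\perp T_z\Sigma$ be the unique vector such that $p^T\mathcal W\mathbf k=p\cdot\mathbf b$ for all $p\perp T_z\Sigma$. It depends smoothly on $z$. Using a tubular neighborhood, choose a smooth $F_2$ with $F_2=0$ and $\nabla F_2=-\mathbf k$ on $\Sigma$. Put $F=F_1+F_2$. The flow on $\Sigma$ is unchanged.

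The adjoint linearized equation of $Y_F$ is $\dot p=-\mathbf A^Tp+(\mathbf b\cdot p)\mathbf k$, and it preserves $(T\Sigma)^\perp$. On this bundle,
$$\frac d{dt}\,p^T\mathcal Wp\ \ge\ 2\lambda\,p^T\mathcal Wp-(\mathbf b\cdot p)^2+2(\mathbf b\cdot p)^2\ \ge\ 2\lambda\,p^T\mathcal Wp.$$
By duality, the linearized flow on $\mathbb R^N/T\Sigma$ is bounded by $Ce^{-\lambda t}$ for $t\geq0$. The tangential rate $a$ does not depend on $\lambda$, so we may take $\lambda>3a$. ∎
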